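# Error rate control for classification rules in mixture models with unknown log-concave classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error rate of a classification rule in a mixture model is usually computed from class densities that are assumed known or parametric. Here no label is observed, and the only assumption is that there are at most $P$ classes, each with a log-concave density. This model is not identifiable. It is shown that the multiclass false discovery rate (MFDR) can nevertheless be controlled at every sample size, by a rule that asymptotically classifies as many observations as any valid procedure. The main result concerns smooth, strongly log-concave classes whose Bayes error $e^*$ tends to zero, and levels of the order of $e^*$. The same rule then matches, to first order, the oracle rule that knows the class densities, once the sample size exceeds $1/e^*$ by a polylogarithmic factor. For two Gaussian classes with a common covariance matrix and any separation, the worst-case MFDR and the optimal region are obtained in closed form. In that case the optimal rate for confidence bounds is $(\log n/n)^{2/7}$.

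## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with density
$$f=\sum_{p=1}^P\pi_pf_p,\qquad P\ge2 .$$
Each observation has a hidden label $Z$, with posterior probabilities $\tau_p=\pi_pf_p/f$. Write $\tau^*=\max_p\tau_p$. The Maximum A Posteriori (MAP) rule predicts the most probable class, and its error rate is the Bayes error $e^*=\mathbb E[1-\tau^*(X)]$.

A smaller error rate can be reached by leaving some observations unclassified. Mary-Huard, Perduca, Martin-Magniette and Blanchard (2021) bound the error rate among classified observations (MFDR) by a level $\alpha$. Under this constraint they minimize the probability that an observation belongs to a class of interest and stays unclassified (MFNR). Their solution applies the MAP rule on a level set of an explicit function of the posterior probabilities. We call it the *oracle rule*, since it requires the mixture to be known.

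This guarantee depends on the class densities where they are hardest to check: errors come from the tail of one class, hidden under another class. Section 4.2 describes two log-concave mixtures with exactly the same density $f$, one of them Gaussian, under which the same rule has an MFDR of 2.3% and 8.0%. No goodness-of-fit test can tell them apart.

Existing guarantees rest on labels or on a model for the posterior probabilities. Geifman and El-Yaniv (2017) calibrate on a labelled sample. Marandon, Rebafka, Roquain and Sokolovska (2022) prove that the plug-in rule is valid and optimal up to vanishing remainders in a correctly specified parametric mixture. The conformal label sets of Hur, Nath and Allen (2026) reach their coverage asymptotically when the posterior probabilities are consistently estimated. Leclerc and Seiler (2026) bound the FDR for two classes under assumed bounds on the noise in the cluster labels.

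Log-concave classes are a standard nonparametric alternative (Walther, 2002; Chang and Walther, 2007; Cule, Samworth and Stewart, 2010), but such mixtures are not identifiable. Positive results for nonparametric mixtures assume symmetry and a common shape (Balabdaoui and Doss, 2018) or separation (Achlioptas and McSherry, 2005; Kannan, Salmasian and Vempala, 2008; Aragam, Dan, Xing and Ravikumar, 2020). Closer to the present work, Boedihardjo and Xie (2026) study the recovery of the weight in a mixture of two log-concave measures, and when that mixture is itself log-concave. Qiao, Ju and Liu (2026) merge clusters using a local log-concavity inequality between three counts. Arias-Castro and Jiang (2021) estimate the largest log-concave component of a density. To our knowledge, none of these works gives a confidence bound on the misclassification rate that holds for all log-concave mixtures.

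This article gives such a bound and determines its cost. The construction follows a classical principle (Donoho, 1988; Genovese and Wasserman, 2004): maximize the error rate over all models compatible with the data. In a non-identifiable model this bound could be useless. We prove that, for well-separated smooth classes, it is as good to first order as knowing the class densities. Near a point where two classes meet, $f$ looks like the sum of a decreasing and an increasing exponential. Such a sum splits into two log-concave functions in only one way, so the observations between the classes determine the hidden tails.

Section 2 sets up the error rates. Section 3 presents the procedure, compares it with the oracle rule, and solves the case of two Gaussian classes exactly. Section 4 gives explicit bounds and numerical values, and Section 5 discusses limitations. Proofs are in the appendices.

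## 2 Definitions

### 2.1 Log-concave mixtures

Let $\mathcal G$ be the set of tuples $g=(g_1,\dots,g_P)$ with $g_p=\pi_pf_p$, where each $f_p$ is a log-concave density on $\mathbb R^d$ and the weights $\pi_p\ge0$ sum to one. It carries the norm $\|g\|=\sum_p\int|g_p|$. The measures with densities $g_p$ and $f=\sum_pg_p$ are denoted by $G_p$ and $F$. For another element $\tilde g$ we write $\tilde G_p$, $\tilde f$ and $\tilde F$. The set of *decompositions* of $f$ is
$$\mathcal D(f)=\{\tilde g\in\mathcal G:\ \tilde f=f\text{ a.e.}\}.$$
All its elements give the sample the same distribution.

### 2.2 Error rates

Let $1,\dots,K$ be the classes of interest. A rule is a measurable map $\psi:\mathbb R^d\to\{0,\dots,K\}$, where $0$ means "not classified". Its region is $R=\{\psi>0\}$. Class names cannot be learned from unlabelled data, so errors are counted up to relabelling.

**Definition 2.1.** For a new pair $(X,Z)$ drawn from $g$, let
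$$MNPR_g(\psi)=\min_\sigma\mathbb P_g\big(X\in R,\ \sigma(\psi(X))\ne Z\big),\qquad MFDR_g(\psi)=\frac{MNPR_g(\psi)}{F(R)},$$
where $\sigma$ ranges over injections of $\{1,\dots,K\}$ into $\{1,\dots,P\}$ and $0/0=0$. Let $MFNR_g(\psi)=\mathbb P_g(Z\le K,\ X\notin R)$.

The numerator and denominator of the MFDR are 1-Lipschitz in $g$, and their ratio is at most one. Hence, when $F(R)>0$,
$$MFDR_{\tilde g}(\psi)\le MFDR_g(\psi)+2\|\tilde g-g\|/F(R).\tag{1}$$

### 2.3 Optimal classification rules

**Definition 2.2.** A data-dependent rule $\psi_n$ is *valid* at level $\alpha\in(0,1)$ if $\mathbb P_g(MFDR_g(\psi_n)>\alpha)\le1/n$ for all $n$ and all $g\in\mathcal G$. The *worst-case MFDR* of a rule $\psi$ is
$$U_f(\psi)=\sup_{\tilde g\in\mathcal D(f)}MFDR_{\tilde g}(\psi).$$

Thus $U_f$ is the best guarantee available to someone who knows $f$ exactly. For $K=P$ there are two benchmarks:
$$\overline M(\alpha)=\inf\{F(\psi=0):U_f(\psi)\le\alpha\},\qquad M^*(\alpha)=\inf\{F(\psi=0):MFDR_g(\psi)\le\alpha\}.$$
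The second is the MFNR of the oracle rule. By Proposition 2 of Mary-Huard et al. (2021), it is attained by the MAP rule on a region lying between $\{\tau^*>t\}$ and $\{\tau^*\ge t\}$ for some $t$.

## 3 Optimal classification rules

### 3.1 Finite-sample control

Let $\mathcal A$ be the family of intersections of at most $2d$ half-spaces, and let $F_n$ be the empirical distribution. Set
$$\delta(F,\tilde F)=\sup_{A\in\mathcal A}\Big|\sqrt{F(A)}-\sqrt{\tilde F(A)}\Big|,\qquad \epsilon_n=2\sqrt{\frac{2d(d+1)\log(2n+1)+\log(8n)}n}.$$
Let $\mathcal C_n=\{\tilde g\in\mathcal G:\delta(\tilde F,F_n)\le\epsilon_n\}$, replaced by $\mathcal G$ if it is empty, and define
$$\widehat U(\psi)=\sup_{\tilde g\in\mathcal C_n}MFDR_{\tilde g}(\psi),\qquad \widehat M(\psi)=\sup_{\tilde g\in\mathcal C_n}MFNR_{\tilde g}(\psi).$$
For $K=P$, let $\widehat\psi$ minimize $\widehat M$, to within $1/n$, among rules with $\widehat U\le\alpha$.

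Let $\Omega_n$ be the event $\{\delta(F,F_n)\le\epsilon_n\}$. The bounds for $\widehat U$ and $\widehat\psi$ below hold deterministically on $\Omega_n$, so the choice of minimizer and its measurability play no role.

**Proposition 1.** *Let $g\in\mathcal G$.*

1. *For every $n$, $\mathbb P(\Omega_n)\ge1-1/n$. On $\Omega_n$, for all $K$ and all rules simultaneously,*
$$MFDR_g(\psi)\le U_f(\psi)\le\widehat U(\psi).$$
*In particular $\widehat\psi$ is valid.*
2. *There is a deterministic sequence $\omega_n\to0$, depending on $f$, such that on $\Omega_n$ all rules satisfy $\widehat U(\psi)\le U_f(\psi)+2\omega_n/F(R)$.*
3. *Let $K=P$, and let $\alpha$ be a continuity point of the monotone function $\overline M$. Then $MFNR_g(\widehat\psi)\to\overline M(\alpha)$ in probability, and every valid procedure has $MFNR_g(\psi_n)\ge\overline M(\alpha)-o_{\mathbb P}(1)$.*

The proof is in Appendix B. Since the bound is simultaneous, it applies to a rule fitted on the same data by any clustering algorithm.

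### 3.2 Comparison with the oracle rule

Proposition 1 leaves open the gap between knowing $f$ and knowing $g$. To study it, fix $d$, $P$, positive weights $\pi_p$, and $C^2$ functions $V_1,\dots,V_P$ with $\nabla^2V_p\succeq cI$ for some $c>0$. Assume that each $V_p$ has minimum value $0$, and that the minimizers $\mu_p$ are distinct. Let
$$f_p\propto e^{-\beta V_p},\qquad\beta=\beta_n\to\infty .\tag{2}$$
This covers Gaussian classes $\mathcal N(\mu_p,\Sigma_p/\beta)$ with arbitrary $\Sigma_p\succ0$, and classes with skewed or non-Gaussian tails. The procedure does not use (2).

**Proposition 2 (main result).** *Assume (2) and $ne^*/(\log n)^{d+1}\to\infty$. On $\Omega_n$, for every fixed $\eta>0$:*

1. *The hidden tails are identified at the scale of the Bayes error. With $\sigma$ ranging over permutations,*
$$\sup_{\tilde g\in\mathcal C_n}\min_\sigma\sum_{q=1}^P\int_{\{\tau_q\le1-\eta\}}|\tilde g_{\sigma(q)}-g_q|=o(e^*).$$
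2. *For any $K\le P$, uniformly over rules with $F(R)\ge\eta$ and $\tau_{\psi(x)}(x)\ge\eta$ on $R$,*
$$\widehat U(\psi)\le\mathbb P_g(\psi(X)\ne Z\mid X\in R)+o(e^*).$$
3. *If $K=P$ and $\alpha=\alpha_n$ satisfies $\liminf\alpha/e^*>0$, then $MFNR_g(\widehat\psi)\le M^*(\alpha)+o(e^*)$. If also $\limsup\alpha/e^*<1$, then*
$$\frac{MFNR_g(\widehat\psi)}{M^*(\alpha)}\longrightarrow1 .$$

The proof is in Appendix C. The levels $\alpha<e^*$ are those at which abstention is needed. The required sample size is close to the natural minimum: when $ne^*\to0$, even a labelled sample typically contains no misclassified observation.

### 3.3 Optimal classification region for two Gaussian classes

At a fixed separation, giving up the parametric model does have a cost, and for two Gaussian classes it can be computed exactly. Let $P=2$, $K=1$ and $f_p=\mathcal N(\mu_p,\Sigma)$, with positive weights and Mahalanobis distance $2m>0$ between the means. A rule is identified with its region $R$. Define
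$$S(x)=\frac1{2m}\log\frac{g_2(x)}{g_1(x)},\qquad\phi(s)=e^{-s^2/2}\cosh(ms).$$
The function $S$ is affine. For $m>1$, put
$$b=\frac{\operatorname{arcosh}m}m,\qquad a=\sqrt{m^2-1}-b,\qquad T(s)=\phi(b)e^{a(s-b)},\qquad\bar\tau(s)=\min\Big\{1,\frac{T(s)}{\phi(s)}\Big\}.$$
So $\log T$ is the tangent to $\log\phi$ at its inflection point $b$.

For $\alpha<1/2$, call $R$ *admissible* if $U_f(R)\le\alpha$ and $G_2(R)\le\alpha F(R)$. The second condition says that the class recovered is the class of interest.

**Proposition 3.** *Let $F(R)>0$.*

1. *If $m\le1$, then $U_f(R)=1/2$.*
2. *If $m>1$, then*
$$U_f(R)\ge\min\Big\{\mathbb E[\bar\tau(S)\mid X\in R],\ \mathbb E[\bar\tau(-S)\mid X\in R],\ \tfrac12\Big\},\tag{3}$$
*with equality whenever $R=\{S\in B\}$ for a Borel set $B$.*
3. *Let $m>1$ and $\alpha<1/2$. If $\alpha\le\min\bar\tau$, no region of positive probability is admissible. If $\alpha\ge\mathbb E\bar\tau(S)$, the whole space is admissible. Otherwise the MFNR is minimized, over all admissible regions of $\mathbb R^d$, by*
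$$R^*=\Big\{x:\ \frac{\bar\tau(S(x))-\alpha}{\tau_1(x)}\le\lambda\Big\},\tag{4}$$
*where $\lambda>0$ is chosen so that $\mathbb E[\bar\tau(S)\mid X\in R^*]=\alpha$.*

The proof is in Appendix D. The oracle region is $\{(\tau_2-\alpha)/\tau_1\le\lambda\}$. Protection against every log-concave decomposition is therefore obtained by replacing $\tau_2$ with $\bar\tau(S)$.

### 3.4 Estimation of the worst-case error rate

**Proposition 4.** *In the setting of Section 3.3, let $R=\{S\in B\}$, where $B$ is a finite union of intervals, $F(R)>0$ and $U_f(R)<1/2$. There are constants $c_1,c_2>0$ with the following properties.*

1. *For large $n$, on $\Omega_n$, $\widehat U(R)\le U_f(R)+c_2(\log n/n)^{2/7}$.*
2. *Let $U_n$ be any statistic such that $\mathbb P_{\tilde g}(U_n<MFDR_{\tilde g}(R))\le1/n$ for all $\tilde g\in\mathcal G$. Then $U_n\ge U_f(R)+c_1(\log n/n)^{2/7}$ with probability tending to one under $g$.*

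The proof is in Appendix E. The bound $\widehat U$ thus attains the optimal rate without any bandwidth choice.

## 4 Applications

### 4.1 Bounds computed from counts

Computing $\widehat U$ requires a nonconvex optimization. The next bounds involve only a few probabilities and do not depend on the dimension.

**Proposition 5.** *Let $g\in\mathcal G$.*

1. *Fix $t\in(1,3]$. For an ellipsoid $B$, let $B^t$ be its dilation by $t$ about its centre, and let $s(B)=\frac4{t-1}F(B^t\setminus B)$. There is a set $\Lambda$ of classes such that*
$$\mathbb P(\{X\in B\}\,\triangle\,\{Z\in\Lambda\})\le s(B).$$
*If $B_1,\dots,B_P$ are disjoint ellipsoids with $F(B_k)>s(B_k)$, the rule predicting $k$ on $B_k$ for $k\le K$ has $MNPR_g\le\sum_{k\le K}s(B_k)$.*
2. *Let $P=2$ and $K=1$, and let $S$ be any nonconstant affine function. Suppose that $h>0$, $0<u<l$, $F(z\le S<z+h)\le u$ and $F(z+h\le S<z+2h)\ge l$. Then for all $s\le z$,*
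$$MNPR_g(\{S\le s\})\le\frac{u^2}{l-u}\Big(\frac ul\Big)^{(z-s)/h}.$$

The proof is in Appendix F. The sets may be chosen by any method on a pilot sample. Replacing each probability by a binomial confidence bound from the remaining observations then gives finite-sample bounds on the MNPR and the MFDR. The first inequality does not require $P$ to be known.

### 4.2 Two balanced Gaussian classes

Take equal weights in Section 3.3, and let $R=\{S\le0\}$ be the MAP region of class 1. Formula (3) gives the following rounded values.

| $m$ | MFDR under the Gaussian model | worst-case MFDR $U_f(R)$ | $\min\bar\tau$ |
|---|---|---|---|
| 1.5 | 0.067 | 0.42 | 0.25 |
| 2 | 0.023 | 0.080 | 0.014 |
| 3 | 0.0013 | 0.0027 | $1.5\times10^{-6}$ |
| 5 | $2.9\times10^{-7}$ | $3.9\times10^{-7}$ | $5\times10^{-20}$ |

For $m=1.5$, a claim of control at 5% needs more than log-concavity. For $m=2$, the region $\{S\le-1/2\}$ has worst-case MFDR below 5% and still contains 93% of class 1. The ratio of the two error rates decreases towards one, in agreement with Proposition 2.

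## 5 Discussion

Error rate control for the true labels requires neither labelled data nor an identifiable model. Log-concavity and a bound on the number of classes suffice. Separation is not assumed for validity: when the classes overlap too much, the procedure abstains.

Some restriction on the shapes is necessary, since otherwise $g_p=f/P$ is always a decomposition. The value of $P$ also matters. Overstating it preserves validity, but a spare class allows any true class to be split in half. Only statements about unions of classes, as in Proposition 5, then remain informative.

Several questions remain open. No efficient algorithm for $\widehat U$ is given here, and the explicit bounds of Proposition 5 are not claimed to be optimal. Proposition 2 is for fixed dimension and gives no rate, and the table suggests that convergence is slow. Student classes, which Mary-Huard et al. (2021) consider in simulations, are not log-concave and would need a wider shape constraint.

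## References

Achlioptas, D. and F. McSherry (2005): "On spectral learning of mixtures of distributions," *COLT*, 458–469.

Aragam, B., C. Dan, E. Xing and P. Ravikumar (2020): "Identifiability of nonparametric mixture models and Bayes optimal clustering," *Ann. Statist.*, 48, 2277–2302.

Arias-Castro, E. and H. Jiang (2021): "Extending the Patra–Sen approach to estimating the background component in a two-component mixture model," arXiv:2106.13925.

Balabdaoui, F. and C. Doss (2018): "Inference for a two-component mixture of symmetric distributions under log-concavity," *Bernoulli*, 24, 1053–1071.

Boedihardjo, M. and Y. Xie (2026): "Mixture and separation of log-concave measures," arXiv:2607.17368.

Boucheron, S., O. Bousquet and G. Lugosi (2005): "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, 9, 323–375.

Chang, G. and G. Walther (2007): "Clustering with mixtures of log-concave distributions," *Comput. Statist. Data Anal.*, 51, 6242–6251.

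Cule, M. and R. Samworth (2010): "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.*, 4, 254–270.

Cule, M., R. Samworth and M. Stewart (2010): "Maximum likelihood estimation of a multi-dimensional log-concave density," *J. R. Stat. Soc. B*, 72, 545–607.

Donoho, D. (1988): "One-sided inference about functionals of a density," *Ann. Statist.*, 16, 1390–1420.

Geifman, Y. and R. El-Yaniv (2017): "Selective classification for deep neural networks," *NeurIPS*, 30.

Genovese, C. and L. Wasserman (2004): "A stochastic process approach to false discovery control," *Ann. Statist.*, 32, 1035–1061.

Hur, Y., A. Nath and G. Allen (2026): "Inference for clustering: conformal sets for cluster labels," arXiv:2604.03488.

Kannan, R., H. Salmasian and S. Vempala (2008): "The spectral method for general mixture models," *SIAM J. Comput.*, 38, 1141–1156.

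Leclerc, J. and C. Seiler (2026): "Conformal inference of a cell population with data-derived labels," arXiv:2612.33341.

Lovász, L. and M. Simonovits (1993): "Random walks in a convex body and an improved volume algorithm," *Random Structures Algorithms*, 4, 359–412.

Marandon, A., T. Rebafka, E. Roquain and N. Sokolovska (2022): "False membership rate control in mixture models," arXiv:2203.02597.

Mary-Huard, T., V. Perduca, M.-L. Martin-Magniette and G. Blanchard (2021): "Error rate control for classification rules in multiclass mixture models," arXiv:2109.14235.

Prékopa, A. (1973): "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 34, 335–343.

Qiao, Z., W. Ju and P. Liu (2026): "CavMerge: merging K-means based on local log-concavity," arXiv:2604.04302.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Walther, G. (2002): "Detecting the presence of mixing with multiscale maximum likelihood," *J. Amer. Statist. Assoc.*, 97, 508–513.

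## Appendix A: Auxiliary results

The following published results are used.

- **(A1)** (Prékopa, 1973.) If a finite measure $G$ has a log-concave density, then $G((1-t)A+tB)\ge G(A)^{1-t}G(B)^t$ for convex $A,B$ and $0<t<1$. Its image under a nonconstant real affine function has a log-concave density.
- **(A2)** (Cule and Samworth, 2010, Proposition 2, after normalization.) Suppose finite measures with log-concave densities converge weakly to an absolutely continuous measure. Then the limit has a log-concave density, possibly zero, and the densities converge in $L^1$.
- **(A3)** (Rockafellar, 1970, Theorem 10.8.) Concave functions that converge on a dense subset of $\mathbb R^d$ to a finite continuous function converge locally uniformly.
- **(A4)** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) Suppose a family of sets has at most $N$ traces on any $2n$ points, and let $\epsilon=2\sqrt{(\log N+\log(4/\theta))/n}$. Each of the inequalities $F-F_n\le\epsilon\sqrt F$ and $F_n-F\le\epsilon\sqrt{F_n}$ holds on the whole family with probability at least $1-\theta$.
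- **(A5)** (Lovász and Simonovits, 1993.) For a log-concave probability $G$, an ellipsoid $B$ and $t\ge1$, one has $1-G(B^t)\le(1-G(B))^{(t+1)/2}$.

An *exponential* is a function $E(s)=e^{a_0+a_1s}$. Given two adjacent intervals of equal length, exactly one exponential has prescribed positive integrals on them.

**Lemma 1.** *Let $g_1,\dots,g_P$ be log-concave functions on $\mathbb R$ with sum $f$. Let $I,J$ be bounded intervals of positive length, with $I$ to the left of $J$. Let $E$ be an exponential with $\int_If\le\int_IE$ and $\int_Jf\ge\int_JE$. Then some $g_p$ satisfies $g_p\le E$ on $(-\infty,\inf I]$.*

*Proof.* Let $r=\int_JE/\int_IE$. Since $\int_Jf>0$ and $\int_Jf\ge r\int_If$, some $p$ satisfies $\int_Jg_p>0$ and $\int_Jg_p\ge r\int_Ig_p$. Put $\theta=\min(1,\int_Jg_p/\int_JE)$. Then $\int_Jg_p\ge\int_J\theta E$ and $\int_Ig_p\le\int_I\theta E$.

The concave function $\log(g_p/\theta E)$ is therefore nonnegative at some point of $J$. If it were positive at a point $s\le\inf I$, it would be positive on the interior of $I$, a contradiction. ∎

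**Lemma 2.** *Let $a,b>0$, and let $A,B$ be positive continuous functions on $\mathbb R^{d-1}$. Suppose that log-concave functions $\ell_1,\ell_2$ satisfy*
$$\ell_1(w,y)+\ell_2(w,y)=A(y)e^{-aw}+B(y)e^{bw}\quad\text{a.e.}$$
*Then $\ell_1$ and $\ell_2$ are a.e. equal to these two terms, in some order.*

*Proof.* Fix $y$ such that the identity holds for almost every $w$. Apply Lemma 1 with $I=[j,j+1]$, $J=[j+1,j+2]$ and the exponential matching both integrals. These integrals equal those of $Be^{bw}$ up to factors $1+O(e^{-(a+b)j})$. The exponential therefore converges pointwise to $Be^{bw}$ as $j\to\infty$. So one of the two sections is at most $Be^{bw}$ everywhere. By symmetry, one is at most $Ae^{-aw}$.

If the same section satisfied both bounds, the other would be at least $\max(Ae^{-aw},Be^{bw})$ a.e. This is impossible for a log-concave function. The bounds thus concern different sections, and the identity makes them equalities.

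It remains to see that the order does not depend on $y$. If $\ell_1(\cdot,y_1)$ were the decreasing term and $\ell_1(\cdot,y_2)$ the increasing one, then
$$\ell_1\big(0,\tfrac{y_1+y_2}2\big)^2\ge\ell_1(-t,y_1)\,\ell_1(t,y_2)\to\infty\qquad(t\to\infty),$$
which is absurd. ∎

## Appendix B: Proof of Proposition 1

**Part 1.** Half-spaces have VC dimension $d+1$, so $\mathcal A$ has at most $(2n+1)^{2d(d+1)}$ traces on $2n$ points. Apply (A4) with $\theta=1/(2n)$, and use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$. This gives $\mathbb P(\Omega_n)\ge1-1/n$. On $\Omega_n$,
$$\mathcal D(f)\subseteq\mathcal C_n\subseteq\mathcal N_n:=\{\tilde g\in\mathcal G:\delta(\tilde F,F)\le2\epsilon_n\},$$
and the inequalities follow from the first inclusion.

**Part 2.** Take any sequence $\tilde g\in\mathcal N_n$. Since $\mathcal A$ contains all boxes, $\tilde F\to F$ weakly. The measures $\tilde G_p\le\tilde F$ are tight, and their limits along a subsequence sum to $F$. By (A2), this subsequence converges in norm to an element of $\mathcal D(f)$.

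Hence $\mathcal D(f)$ is compact, and $\omega_n:=\sup_{\tilde g\in\mathcal N_n}\operatorname{dist}(\tilde g,\mathcal D(f))\to0$. Now apply (1).

**Part 3.** Let $\alpha'<\alpha$, and let $\psi$ satisfy $U_f(\psi)\le\alpha'$ and $F(R)>0$. For large $n$, on $\Omega_n$, one has $\widehat U(\psi)\le\alpha$ and $\widehat M(\psi)\le F(\psi=0)+\omega_n$. Therefore
$$MFNR_g(\widehat\psi)\le\widehat M(\widehat\psi)\le F(\psi=0)+\omega_n+1/n .$$
This bound is trivial when $F(R)=0$. Optimize over $\psi$ and let $\alpha'\uparrow\alpha$ to obtain the upper bound.

Conversely, let $\psi_n$ be valid, with region $R_n$. Fix $\kappa\in(0,1)$ and a finite $\kappa^2$-net of $\mathcal D(f)$. All points of the net give the sample the same law. So, with probability tending to one, $\psi_n$ has MFDR at most $\alpha$ at all of them.

On this event, either $F(R_n)<\kappa$, or (1) gives $U_f(\psi_n)\le\alpha+2\kappa$. In both cases $MFNR_g(\psi_n)\ge\overline M(\alpha+2\kappa)-\kappa$. Let $\kappa\to0$. ∎

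## Appendix C: Proof of Proposition 2

It suffices to treat an arbitrary sequence $\tilde g\in\mathcal G$ with $\delta(\tilde F,F)\le2\epsilon_n$. Define
$$v=\min_{p\ne q}\min_x\max(V_p(x),V_q(x))>0,\qquad L_p=\{V_p\le v\},\qquad\gamma=\beta^{-1/2}e^{-\beta v}.$$

**Step 1: the true mixture.** By Laplace's method, $g_p=(c_p+o(1))\beta^{d/2}e^{-\beta V_p}$, where $c_p>0$ and the $o(1)$ does not depend on $x$. Hence every fixed closed set $A$ satisfies
$$G_p(A)\le\exp\{-\beta(\inf\nolimits_AV_p+o(1))\}.\tag{C.1}$$

The sets $L_p$ are compact, smooth and strictly convex, and their interiors are disjoint. Two of them are either disjoint or touch at a single point, where their normals are opposite. At least one pair touches, and no three have a common point.

For an ordered pair $p\ne q$, choose a point $x_0$, a unit vector $u$ and numbers $a,b>0$ as follows.

- If $L_p$ and $L_q$ touch, $x_0$ is the contact point, $\nabla V_q(x_0)=au$ and $\nabla V_p(x_0)=-bu$.
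- Otherwise, $x_0+u^\perp$ strictly separates them, $u$ points towards $L_p$, and $a=b=1$.

Use the coordinates $x=x_0+wu/\beta+y/\sqrt\beta$, with $y\in u^\perp$, and let $H_\xi=\{w\ge\xi\}$.

For a touching pair, let $k_q$ and $k_p$ be the densities of $G_q/\gamma$ and $G_p/\gamma$ in the coordinates $(w,y)$. The Jacobian is $\beta^{-(d+1)/2}$, so $k_q=(c_q+o(1))e^{-\beta(V_q-v)}$. Taylor's formula gives the pointwise limits
$$k_q\to h_q=c_qe^{-aw-y^\top\nabla^2V_q(x_0)y/2},\qquad k_p\to h_p=c_pe^{bw-y^\top\nabla^2V_p(x_0)y/2}.$$
Strong convexity gives $k_q\le Ce^{-aw-c|y|^2/2}$ and $k_p\le Ce^{bw-c|y|^2/2}$. Using (C.1) for the other pairs, we get for all pairs and each fixed $\xi\in\mathbb R$
$$G_q(H_\xi)\le(Ce^{-a\xi}+o(1))\gamma,\qquad G_p(H_\xi^c)\le(Ce^{b\xi}+o(1))\gamma .\tag{C.2}$$
Consequently, for fixed $\theta>0$,
$$\int\min(g_q,\theta g_p)\le(Ce^{-a\xi}+C\theta e^{b\xi}+o(1))\gamma .\tag{C.3}$$
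The Bayes error lies between the maximum and the sum, over pairs, of $\int\min(g_p,g_q)$. So (C.3), and Fatou's lemma at a touching pair, give $e^*\asymp\gamma$.

**Step 2: comparison of $\tilde F$ and $F$ on arbitrary sets.** Since $n\gamma\to\infty$, one has $\beta=O(\log n)$. The assumption on $n$ then gives $\beta^d\epsilon_n^2=o(\gamma)$. Choose $\rho=o(1/\beta)$ such that $\rho^{-d}\epsilon_n^2=o(\gamma)$.

Fix a cube $Q$ containing all the $L_p$ in its interior. Its complement is a union of $2d$ half-spaces of $F$-mass $o(\gamma)$, so $\tilde F(Q^c)=o(\gamma)$. Cut $Q$ into $N=O(\rho^{-d})$ cubes of diameter at most $\rho$. By Minkowski's inequality, on any union of these cubes $\sqrt{\tilde F}$ and $\sqrt F$ differ by at most $2\sqrt N\epsilon_n=o(\sqrt\gamma)$.

Let $A^+$ be the closed $\rho$-neighbourhood of $A$, and let $A^-$ be the complement of $(A^c)^+$. It follows that, uniformly over Borel sets,
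$$\sqrt{F(A^-)}-o(\sqrt\gamma)\le\sqrt{\tilde F(A)}\le\sqrt{F(A^+)}+o(\sqrt\gamma).\tag{C.4}$$

**Step 3: matching the classes.** By (C.4), the ball $B(\mu_q,\beta^{-1/3})$ has $\tilde F$-mass tending to $\pi_q$. Choose $\sigma(q)$ such that $\tilde G_{\sigma(q)}$ gives it mass at least $\pi_q/(2P)$.

Fix $x\notin L_q$. There is $t\in(0,1)$ with $x_t=(1-t)\mu_q+tx\in\partial L_q$, and $V_j(x_t)\ge v$ for every class $j$. Choose $v'\in(tv,v)$. For a small fixed radius $r$, (C.1) and (C.4) give $\tilde F(B(x_t,r))=O(e^{-\beta v'})$. Applying (A1) to $B(\mu_q,r)$ and $B(x,r)$ yields
$$\tilde G_{\sigma(q)}(B(x,r))=O(e^{-\beta v'/t})=o(\gamma).$$
By compactness of $Q$, and since $\tilde F(Q^c)=o(\gamma)$,
$$\tilde G_{\sigma(q)}(A)=o(\gamma)\quad\text{for every fixed closed set }A\text{ disjoint from }L_q .\tag{C.5}$$
Taking for $A$ a small ball around $\mu_p$ shows that $\sigma(p)\ne\sigma(q)$ for large $n$. Thus $\sigma$ is a permutation, and we relabel $\tilde g$ so that it is the identity.

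In the coordinates $\sqrt\beta(x-\mu_q)$, the density of $G_q$ converges in $L^1$ to $\pi_q$ times a Gaussian density. By (C.4) and (C.5), $\tilde G_q$ has the same limit on every box. The total masses sum to one, so this convergence is weak. Then (A2) gives
$$\|\tilde g-g\|\to0 .\tag{C.6}$$

**Step 4: identification between two classes.** We claim that for all pairs and each fixed $\xi\le0$,
$$\int_{H_\xi}|\tilde g_q-g_q|=o(\gamma).\tag{C.7}$$
For a non-touching pair this follows from (C.1) and (C.5).

For a touching pair, let $\tilde k_p,\tilde k_q$ be the densities of $\tilde G_p/\gamma,\tilde G_q/\gamma$ in the coordinates $z=(w,y)$. A fixed ball around $x_0$ avoids every other $L_j$. The other classes therefore give it mass $o(\gamma)$, under both $g$ and $\tilde g$. Since $\beta\rho\to0$, (C.4) gives, for every bounded box $B$,
$$\int_B(\tilde k_p+\tilde k_q)\to\int_B(h_p+h_q).$$

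Every subsequence thus has a further subsequence along which both measures converge vaguely. The sum of the two limits has density $h_p+h_q$. By (A2), applied on balls, the limits have log-concave densities and the convergence holds in $L^1_{\rm loc}$. After another extraction it holds almost everywhere. By Lemma 2, one index $j\in\{p,q\}$ satisfies $\tilde k_j\to h_q$. By (A3) this convergence is locally uniform.

Within the half-space $H_\xi$, which contains the origin, $h_q$ tends to zero at infinity. So there is $r$ such that, eventually, $\tilde k_j(z)\le\tilde k_j(0)/e$ for all $z\in H_\xi$ with $|z|=r$. Log-concavity along rays gives $\tilde k_j(z)\le Ce^{-|z|/r}$ on $H_\xi$. By dominated convergence, both $\tilde k_j$ and $k_q$ converge to $h_q$ in $L^1(H_\xi)$.

In particular $\tilde G_j(H_\xi)=O(\gamma)$. But $H_\xi$ contains a fixed ball around $\mu_p$, so $\tilde G_p(H_\xi)\ge\pi_p/(2P)$. Hence $j=q$, which proves (C.7).

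**Step 5: proof of part 1.** The set $\{\tau_q\le1-\eta\}$ is covered by the sets $D_p=\{\tau_p\ge\eta/P\}$ with $p\ne q$. Fix such a $p$ and $\xi\le0$, and let $A=(D_p\cap Q)\setminus H_\xi$.

Near $Q$ the function $\log\tau_p$ is $O(\beta)$-Lipschitz. So eventually $A^+\subseteq\{\tau_p\ge\eta/(2P)\}\setminus H_{\xi+1}$. By (C.2),
$$F(A^+)\le\frac{2P}\eta\,G_p(H_{\xi+1}^c)\le(C_\eta e^{b\xi}+o(1))\gamma ,$$
where $C_\eta$ does not depend on $\xi$. By (C.4) the same bound holds for $\tilde F(A)$. Together with (C.7) and $(F+\tilde F)(Q^c)=o(\gamma)$, this gives
$$\int_{D_p}|\tilde g_q-g_q|\le(2C_\eta e^{b\xi}+o(1))\gamma .$$
Let $\xi\to-\infty$.

**Step 6: proof of part 2.** On $\{\psi=k\}$ with $k\ge1$, every $q\ne k$ has $\tau_q\le1-\eta$. By part 1, the error probability $\sum_{k\ge1}\sum_{q\ne k}G_q(\psi=k)$ changes by $o(\gamma)$ when $g$ is replaced by $\tilde g$. It is $O(\gamma)$, by (C.3) with $\theta=1/\eta$. The denominator $F(R)\ge\eta$ changes by $o(1)$, by (C.6). All these estimates are uniform in $\psi$.

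**Step 7: proof of part 3.** Put $\alpha_0=\min(\alpha,2e^*)$. Then $\alpha_0\asymp\gamma$ and $M^*(\alpha_0)=M^*(\alpha)$.

For $\eta\le1/P$, the MAP rule on $R_\eta=\{\tau^*>1-\eta\}$ has error probability at most $\sum_{p\ne q}\int\min(g_q,2\eta g_p)$. By (C.3), with $\xi$ large and then $\eta$ small, we can fix $\eta$ so that this is eventually at most $\alpha_0/2$. Also $F(R_\eta^c)\le e^*/\eta\to0$. So $R_\eta$ satisfies the oracle constraint at level $\alpha_0$. The oracle region is an upper level set of $\tau^*$ with at least the same probability, so it contains $R_\eta$ up to a null set.

Fix $\kappa\in(0,1/2)$. Remove from the oracle region just enough points outside $R_\eta$ to make the error probability at most $(1-\kappa)\alpha_0$. This is possible because $F$ has no atoms. The removed set carries an error probability of at most $\kappa\alpha_0$, and $1-\tau^*\ge\eta$ on it. Its $F$-mass is therefore at most $\kappa\alpha_0/\eta$.

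By part 2, the resulting rule $\psi$ eventually has $\widehat U(\psi)\le(1-\kappa)\alpha_0+o(\gamma)\le\alpha$. It abstains only where every $\tau_q$ is at most $1-\eta$. So part 1 gives
$$\widehat M(\psi)\le M^*(\alpha)+\kappa\alpha_0/\eta+o(\gamma).$$
Now $MFNR_g(\widehat\psi)\le\widehat M(\psi)+1/n$ and $1/n=o(\gamma)$. Letting $\kappa\to0$ proves the first claim.

On $\Omega_n$, Proposition 1 gives $MFNR_g(\widehat\psi)\ge M^*(\alpha)$. The error and abstention probabilities of any rule sum to at least $e^*$, so $M^*(\alpha)\ge e^*-\alpha$. The second claim follows. ∎

## Appendix D: Proof of Proposition 3

In suitable affine coordinates $(s,y)$ with $s=S(x)$,
$$f\propto e^{\theta s-|y|^2/2}\phi(s),\qquad\theta=\frac{\log(\pi_2/\pi_1)}{2m},\qquad\tau_2=\frac{e^{ms}}{2\cosh(ms)} .$$
Every splitting of $\phi$ into two log-concave functions therefore gives an element of $\mathcal D(f)$. Also $MFDR_{\tilde g}(R)=\min_p\tilde G_p(R)/\tilde F(R)\le1/2$.

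One has $(\log\phi)''=m^2/\cosh^2(ms)-1$. If $m\le1$, then $f$ is log-concave and $(f/2,f/2)\in\mathcal D(f)$. This proves part 1.

Let $m>1$ and $\zeta=\log(\phi/T)$. This function is strictly convex on $[-b,b]$ and strictly concave on each side. It satisfies $\zeta(b)=\zeta'(b)=\zeta''(b)=0>\zeta'''(b)$ and tends to $-\infty$ at both ends. So it has exactly one other zero $s_0<-b$, which is simple. It is positive exactly on $(s_0,b)$.

**A least favourable decomposition.** For small $\eta>0$, let $T_\eta(s)=T(s)e^{-\eta(s-b)}$. The function $\log(\phi/T_\eta)=\zeta+\eta(s-b)$ has at most four zeros, because its second derivative has two. Expansions at $s_0$ and $b$ show that it has four simple zeros $s_1<s_2<b<s_3$. They satisfy $s_1\to s_0$ and $b-s_2\sim s_3-b\asymp\sqrt\eta$ as $\eta\to0$. Its signs, from left to right, are $-,+,-,+,-$. Define
$$\phi_1^\eta=(\phi-T_\eta)\mathbf 1_{(s_1,s_2)},\qquad\phi_2^\eta=\begin{cases}T_\eta&\text{on }[s_1,s_3],\\ \phi&\text{elsewhere.}\end{cases}$$

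**Lemma 3.** *For small $\eta>0$, both $\phi_1^\eta$ and $\phi_2^\eta$ are log-concave.*

*Proof.* The function $\log\phi_2^\eta$ is concave on each of its three pieces, since $s_1<-b$ and $s_3>b$. The sign pattern shows that its slope drops at $s_1$ and at $s_3$. So it is concave.

Put $\chi=\phi-T_\eta$ and $a'=a-\eta$, and fix $t\ne a'$. Zeros are counted with multiplicity. One has
$$e^{-a's}(\chi'-t\chi)=W(s)-T_\eta(0)(a'-t),\qquad W(s)=\frac12\sum_\pm(\pm m-t-s)\,e^{(\pm m-a')s-s^2/2}.$$
The derivative $W'$ is a positive function times $Q_+(s)e^{2ms}+Q_-(s)$, where
$$Q_\pm(s)=(\pm m-t-s)(\pm m-a'-s)-1.$$
The third derivative of $Q_+e^{2ms}+Q_-$ is $e^{2ms}$ times a nonzero quadratic. By Rolle's theorem, $W'$ has at most five zeros. It is positive near both $\pm\infty$, so it has at most four.

Hence $\chi'-t\chi$ has at most five zeros. Since $W\to0$ at $\pm\infty$, it has the same sign at both ends, so it too has at most four.

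Rolle's theorem for $e^{-ts}\chi$ places one of these zeros in $(s_2,b)$ and another in $(b,s_3)$. On $(s_1,s_2)$ the function $\chi'/\chi$ goes from $+\infty$ to $-\infty$, so the number of zeros there is odd. It must equal one. The continuous function $\chi'/\chi$ thus takes each value $t\ne a'$ exactly once on $(s_1,s_2)$, and is therefore nonincreasing. ∎

Letting $\eta\to0$ shows that $(\phi-T)_+$ and $\min(\phi,T)$ are log-concave. They define a decomposition $g^+\in\mathcal D(f)$ in which class 2 has posterior probability $\bar\tau(S)$. By symmetry there is $g^-\in\mathcal D(f)$ in which class 1 has posterior probability $\bar\tau(-S)$.

**A path of decompositions.** Indicate the dependence on $m$ by a subscript. For $\nu\ge m$,
$$\phi_m(s)=e^{-(1-m^2/\nu^2)s^2/2}\,\phi_\nu(ms/\nu).$$
Splitting the second factor as above gives an element of $\mathcal D(f)$ in which class 2 has posterior probability $\bar\tau_\nu(mS/\nu)$. This is continuous in $\nu$.

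As $\nu\to\infty$, one has $b_\nu\to0$, $a_\nu/\nu\to1$ and $a_\nu b_\nu=\log(2\nu)+o(1)$. Since $\phi_\nu(b_\nu)=\nu e^{-b_\nu^2/2}$, it follows that $T_\nu(ms/\nu)\to e^{ms}/2$. Also $\phi_\nu(ms/\nu)\to\cosh(ms)$, so the posterior probability tends to $\tau_2$. By dominated convergence and symmetry, a continuous path in $\mathcal D(f)$ leads from $g^+$ through $g$ to $g^-$.

**Part 2.** Write $e_\pm=\mathbb E[\bar\tau(\pm S)\mid X\in R]$. Along the path, the proportion of class 2 in $R$ moves continuously from $e_+$ to $1-e_-$.

- If it takes the value $1/2$, then $U_f(R)=1/2$.
- If it stays below $1/2$, then $U_f(R)\ge e_+$.
- If it stays above $1/2$, then $U_f(R)\ge e_-$.

This proves (3).

Conversely, let $\tilde g\in\mathcal D(f)$. By (A1), the images of $\tilde G_1$ and $\tilde G_2$ under $S$ have log-concave densities. After division by a constant multiple of $e^{\theta s}$, they sum to $\phi$. Apply Lemma 1 with $I=[b,b+h]$, $J=[b+h,b+2h]$ and the matching exponential, which tends to $T$ as $h\to0$.

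One of the two functions is therefore at most $T$ on $(-\infty,b]$. Since $\bar\tau=1$ beyond $b$, that class has conditional probability at most $\bar\tau(S)$ given $S$. For $R=\{S\in B\}$ this gives $MFDR_{\tilde g}(R)\le e_+$. The bound by $e_-$ is symmetric.

**Part 3.** If $U_f(R)\le\alpha<1/2$, the proportion of class 2 in $R$ avoids $(\alpha,1-\alpha)$ along the path. It is then at most $\alpha$ at $g$ if and only if it is at most $\alpha$ at $g^+$. So every admissible region satisfies
$$\mathbb E[(\bar\tau(S)-\alpha)\mathbf 1_R]\le0 .$$
By part 2, this condition is also sufficient for regions of the form $\{S\in B\}$. The two extreme cases follow, since $\bar\tau(S)>\min\bar\tau$ almost surely.

In the remaining case, let $R_\lambda$ be the region in (4). The ratio in (4) is analytic and nonconstant in $s$ on each of the three intervals cut out by $s_0$ and $b$. Hence $\lambda\mapsto\mathbb E[(\bar\tau(S)-\alpha)\mathbf 1_{R_\lambda}]$ is continuous. It is negative at $0$ and positive for large $\lambda$, so it vanishes at some $\lambda>0$. For any admissible $R$, the Neyman–Pearson argument gives
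$$\lambda\big(G_1(R_\lambda)-G_1(R)\big)\ge\mathbb E\big[(\bar\tau(S)-\alpha)(\mathbf 1_{R_\lambda}-\mathbf 1_R)\big]\ge0 .\qquad∎$$

## Appendix E: Proof of Proposition 4

By Proposition 3, $m>1$. Exchanging the classes if necessary, assume $U_f(R)=e_+<1/2$.

**Part 1.** Write the density of $S$ as $f_S=\kappa e^{\theta s}\phi$, and let $T_S=\kappa e^{\theta s}T$, which is an exponential. Take $h=\epsilon_n^{2/7}$, $I=[b,b+h]$ and $J=[b+h,b+2h]$. On $I\cup J$ one has $f_S=(1+O(h^3))T_S$.

On $\Omega_n$, let $\tilde g\in\mathcal C_n$. The sets $\{S\in I\}$ and $\{S\in J\}$ belong to $\mathcal A$. Their masses under $\tilde F$ and $F$ therefore agree up to factors $1+O(\epsilon_n/\sqrt h)=1+O(h^3)$.

Let $E$ be the exponential whose integrals on $I$ and $J$ are these two $\tilde F$-masses. The affine function $\log(E/T_S)$ has slope $O(h^2)$ and is $O(h^3)$ at some point of $I$. So $E\le(1+Ch^2)T_S$ on $[s_0,b]$. By Lemma 1, some class $p$ satisfies
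$$\tilde G_p(R)\le(1+Ch^2)\int_{B\cap[s_0,b]}T_S+\tilde F\big(S\in B\setminus[s_0,b]\big)=e_+F(R)+O(h^2).$$
The last step uses that $\tilde F$ and $F$ differ by $O(\epsilon_n)$ on fixed finite unions of slabs. For the same reason $\tilde F(R)=F(R)+O(\epsilon_n)$. Since $h^2\asymp(\log n/n)^{2/7}$, part 1 follows.

**Part 2.** Let $g^\eta\in\mathcal G$ be obtained by normalizing the pair $(f\phi_1^\eta/\phi,\ f\phi_2^\eta/\phi)$, where the functions from Lemma 3 are evaluated at $S$. Let $f^\eta$ be its mixture density.

The ratio $(\phi_1^\eta+\phi_2^\eta)/\phi$ equals one outside $[s_2,s_3]$. On that interval, whose length is $O(\eta^{1/2})$, it equals $1+O(\eta^{3/2})$. Hence the normalizing constant is $1+O(\eta^2)$, and
$$\int|f^\eta-f|=O(\eta^2),\qquad\int\frac{f^2}{f^\eta}=1+\int\frac{(f-f^\eta)^2}{f^\eta}\le1+C\eta^{7/2}.$$

Since $e_+<1$, the set $B\cap(s_0,b)$ contains a compact interval of positive length. There $\phi_2^\eta$ exceeds $\min(\phi,T)$ by at least a constant times $\eta$. Elsewhere $\phi_2^\eta\ge\min(\phi,T)$, except on $(b,s_3)$, where the deficit has integral $O(\eta^2)$. The proportion of class 2 in $R$ tends to $e_+<1/2$ as $\eta\to0$. So there is $c'>0$ such that, for small $\eta$,
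$$MFDR_{g^\eta}(R)\ge U_f(R)+c'\eta .$$

Take $\eta=(\log n/(2Cn))^{2/7}$. The event $A=\{U_n<U_f(R)+c'\eta\}$ has probability at most $1/n$ under $g^\eta$. By the Cauchy–Schwarz inequality,
$$\mathbb P_g(A)^2\le\frac1n\big(1+C\eta^{7/2}\big)^n\le n^{-1/2}\to0 .\qquad∎$$

## Appendix F: Proof of Proposition 5

**Part 1.** Let $\theta=(t-1)/2\in(0,1]$, and for $\pi_p>0$ put $y=G_p(B)/\pi_p$. By (A5) and $(1-y)^\theta\le1-\theta y$,
$$G_p(B^t\setminus B)\ge\pi_p(1-y)\big(1-(1-y)^\theta\big)\ge\pi_p\theta y(1-y)\ge\frac\theta2\min\{G_p(B),G_p(B^c)\}.$$
Summing over $p$ proves the first claim, with $\Lambda=\{p:G_p(B)>G_p(B^c)\}$.

Disjoint ellipsoids $B_k$ give disjoint sets $\Lambda_k$. Each is nonempty, because $F(B_k)>s(B_k)$. There are $P$ of them, so each is a singleton. They define an injection $\sigma$ with the stated error bound.

**Part 2.** Let $E$ be the exponential with integrals $u$ and $l$ on $[z,z+h]$ and $[z+h,z+2h]$. By (A1) and Lemma 1, some class $p$ satisfies
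$$G_p(S\le s)\le\int_{-\infty}^sE=\Big(\frac ul\Big)^{(z-s)/h}\sum_{j\ge1}u\Big(\frac ul\Big)^j=\frac{u^2}{l-u}\Big(\frac ul\Big)^{(z-s)/h}.$$
Matching the region with the other class gives the result. ∎
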